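# Probabilistic Knowledge Bases Without Strata: A Dichotomy for Subsumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable probabilistic knowledge bases model an uncertain class hierarchy by letting each class choose its superclass at random. The classes must be sorted into strata beforehand, so that the choices cannot form a cycle. We study the model in which the choices are instead conditioned on forming a tree, and we classify every minor-closed family of graphs that may be allowed for the strong components of the prior. For reversible priors, which are the kind that co-occurrence counts produce, every fixed quantifier-free hierarchy query takes polynomial time if the family omits some shallow vortex grid. Otherwise, a single subsumption probability is #P-hard. For arbitrary priors, the boundary is bounded treewidth. The tractable side contains all stratified priors and all reversible priors of bounded genus. We derive two consequences outside knowledge representation. It is #P-hard to compute the probability that a loop-erased random walk on a simple unweighted graph visits a given vertex. For fixed $k$ and lengths given in unary, $k$ vertex-disjoint paths of minimum total length in an undirected planar graph can be found in polynomial time, wherever the terminals lie.

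## Introduction

A knowledge base extracted from text is uncertain about its schema as well as its facts. Niepert and Domingos (2014) introduced tractable probabilistic knowledge bases (TPKBs) to reason about both. In a TPKB, each class picks a direct superclass at random, and queries may refer to the transitive closure of these choices. To guarantee a tree, the classes are arranged in strata and each class must pick from a higher stratum. The modeler therefore has to fix in advance which of two classes can be the more general one, although this may be exactly what is uncertain.

There is a natural way to drop the strata: let the classes choose freely and condition on obtaining a tree. The normalizing constant is then a determinant, and so are the marginals of direct superclass assertions. Subsumption, however, depends on a whole path in the tree.

This paper determines, for all minor-closed restrictions on the prior, when subsumption remains tractable. For the reversible priors that one learns from data, the boundary lies far beyond bounded treewidth. It coincides with the boundary for counting perfect matchings.

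## Problem Statement and Contributions

We measure data complexity: the query is fixed and the prior is the input. Probabilities are rationals written in binary and are computed exactly. Hardness refers to polynomial-time Turing reductions.

The basic task is to compute the probability of an assertion such as $\mathtt{sub}(\mathtt{Actor},\mathtt{Agent})$. Consider the directed graph of all superclass choices that have positive prior probability. Stratification says that every strong component of this graph is a single class. We ask which larger components can be allowed, and we contribute

- a polynomial-time versus #P-hard dichotomy for reversible priors, over all minor-closed families of components (Theorem 2);
- a corresponding dichotomy for arbitrary priors (Theorem 3);
- a polynomial-time algorithm for weighted sums over a fixed number of disjoint paths, in undirected graphs that exclude a shallow vortex grid (Theorem 4).

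## Related Work

Dalvi and Suciu (2012) classify unions of conjunctive queries on tuple-independent databases. Amarilli, Bourhis, and Senellart (2016) classify families of instances in that model and find treewidth to be the limit of tractability. In our model the assertions are coupled by the tree constraint. Distributions of this kind are used in dependency parsing (Koo et al. 2007) and taxonomy induction (Bansal et al. 2014), where the matrix-tree theorem supplies the marginals of single arcs.

The two-path theorem of Fortune, Hopcroft, and Wyllie (1980) implies that, for arbitrary priors, it is NP-hard to decide whether a subsumption has positive probability. This says nothing about reversible or planar priors, where that decision is easy. We know of no earlier hardness result in either case.

The closest algorithmic work concerns random spanning trees. Kenyon and Wilson (2011) compute connection probabilities for terminals on one face of a planar graph. Kenyon (2011) and Kenyon and Wilson (2015) use $SL_2$ connections to separate curves on a surface by their homotopy classes, and the latter observe that planar path probabilities can in principle be obtained this way. Our Lemma 3 is a polynomial-time version of their method. The linear independence that it needs is known (see Fock and Goncharov 2006), and we include a proof that also covers nonorientable surfaces. The extension to apices and clique sums, and the lower bounds, are new to our knowledge.

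Curticapean and Xia (2022) showed that crossings confined to one face make counting perfect matchings hard. Thilikos and Wiederrecht (2024) proved the structure theorem that we use, and with it a dichotomy for perfect matchings. The matching reduction does not transfer directly, because our sums become determinants as soon as one stops tracking which terminals are joined. Our reduction borrows the idea of threading paths through a sequence of switches from Fortune, Hopcroft, and Wyllie. Its encoding of matchings by products of principal minors is due to Gillenwater (2014).

## An Unstratified Probabilistic Knowledge Base

### Syntax

Let $\mathbf C$ be a finite set of classes with a root $\rho=\mathtt{Thing}$. A *hierarchy* is a spanning tree on $\mathbf C$ directed toward $\rho$. The atom $\mathtt{dsub}(x,y)$ says that $y$ is the parent of $x$, and $\mathtt{sub}(x,y)$ says that $y$ is an ancestor of $x$. A *hierarchy query* is a quantifier-free formula over these predicates. Evaluating it means computing its probability for every assignment of classes to its variables.

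### Semantics

A *prior* gives a weight $p(u,v)\ge0$ to each pair of distinct classes with $u\ne\rho$. The arcs of positive weight form the *candidate graph*, in which every class is assumed to reach $\rho$. The probability of a hierarchy is proportional to the product of its arc weights. Scaling all weights out of one class does not change this distribution, so rows need not sum to one. For an acyclic candidate graph we recover the stratified model.

A prior is *reversible* if there are positive numbers $\mu(u)$ with
$$\mu(u)p(u,v)=\mu(v)p(v,u)$$
whenever $u$ and $v$ lie in the same strong component. Arcs between components are unrestricted. Every stratified prior is reversible.

For a square matrix $M$, write $M[X]$ for the principal submatrix on $X$ and $M\setminus X$ for the one on the complement of $X$. The weight of an arc $uv$ in $M$ is $-M_{uv}$, and $w(F)$ denotes the product of the arc weights of $F$. Let $L$ be the Laplacian of the prior, with $L_{uv}=-p(u,v)$ and $L_{uu}=\sum_v p(u,v)$. We use the directed matrix-tree theorem in the following form.

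**Theorem 1** (Tutte 1948). *Let $F$ be a subtree that contains $\rho$ and is directed toward it. The hierarchies containing $F$ have total weight $w(F)\det(L\setminus V(F))$.*

## Probabilistic Reasoning

The *shallow vortex grid* $\mathcal S_t$ consists of $t$ concentric cycles of length $4t$ joined by $4t$ radial paths, with $2t$ further edges. If the outer cycle is $x_1,\dots,x_{4t}$, these edges are $x_{4i-3}x_{4i-1}$ and $x_{4i-2}x_{4i}$ for $1\le i\le t$. Thus $\mathcal S_t$ is planar except for $t$ crosses along one face.

Let $\mathcal G$ be a minor-closed family containing the one-vertex graph. A *$\mathcal G$-prior* is a prior in which the underlying undirected graph of every strong component belongs to $\mathcal G$.

**Theorem 2.** *If $\mathcal G$ omits some $\mathcal S_t$, then every fixed hierarchy query can be evaluated in polynomial time on reversible $\mathcal G$-priors. Otherwise, computing $P(\mathtt{sub}(a,b))$ is #P-hard on reversible $\mathcal G$-priors.*

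**Theorem 3.** *If $\mathcal G$ has bounded treewidth, then every fixed hierarchy query can be evaluated in polynomial time on all $\mathcal G$-priors. Otherwise, computing $P(\mathtt{sub}(a,b))$ is #P-hard on $\mathcal G$-priors.*

Both lower bounds hold even when the whole candidate graph has its underlying graph in $\mathcal G$. The tractable side of Theorem 2 includes planar graphs, graphs of bounded genus, and such graphs with a bounded number of extra vertices. On planar components, reversibility is therefore what separates polynomial time from #P-hardness.

The proofs concern one quantity. A *pattern* $\pi=(s_1t_1|\cdots|s_kt_k)$ pairs up $2k$ distinct terminals. Its *linkage sum* is
$$Z_M(\pi)=\sum_{P_1,\dots,P_k} w(P_1)\cdots w(P_k)\,\det\Big(M\setminus\bigcup_i V(P_i)\Big),$$
where the $P_i$ are vertex-disjoint paths and $P_i$ runs from $s_i$ to $t_i$. The *graph of $M$* has an edge for each nonzero off-diagonal entry.

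**Theorem 4.** *For fixed $k$ and $t$, the sum $Z_M(\pi)$ can be computed in polynomial time for patterns with $k$ pairs and symmetric rational matrices whose graph has no $\mathcal S_t$ minor.*

The proofs are in the appendix, and we outline them here. Determinants cannot tell apart all ways of pairing the terminals. What they miss is the sum of the three pairings of four points. On a surface, disjoint paths cannot cross, and homotopy classes recover the missing information. A cross, by contrast, differs from a planar gadget by exactly this sum. A row of crosses can then force two paths to make correlated choices, and these choices encode a counting problem.

## Modeling and Learning

Niepert and Domingos estimate the prior of $\mathtt{dsub}(C,C')$ from how often instances of $C$ are also instances of $C'$. Before strata are imposed, such an estimate has the form $n(C,C')/z(C)$, where $n$ is a symmetric co-occurrence count. It is therefore reversible, and it stays reversible when pairs with small counts are discarded.

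Theorem 2 allows the strata to be coarse. The modeler orders groups of classes and leaves the direction of subsumption within each group to inference. Groups may be arbitrarily large, provided that the retained pairs within each group exclude a fixed shallow vortex grid.

The upper bounds extend to the other TPKB predicates if every possible set of direct classes of an object, and of direct relations of a pair, has bounded size. For a fixed quantifier-free query, enumerate these sets for the objects mentioned. Each instance atom then becomes a bounded disjunction of subsumption atoms and equalities. The relation hierarchy is handled like the class hierarchy, and the attributes are independent of both.

## Applications

**Random spanning trees.** The path from $a$ to $\rho$ in a uniform spanning tree has the law of the loop-erased random walk from $a$ to $\rho$ (Pemantle 1991).

**Corollary 1.** *Given a connected simple unweighted graph and vertices $a,b,\rho$, it is #P-hard to compute the probability that the loop-erased random walk from $a$ to $\rho$ visits $b$. For fixed $t$, this probability can be computed in polynomial time on graphs with no $\mathcal S_t$ minor, even with rational conductances.*

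**Disjoint paths.** The polynomial-time algorithms that we know for minimizing the total length of $k$ disjoint paths require $k=2$ (Björklund and Husfeldt 2019), special positions of the terminals on one or two faces (Colin de Verdière and Schrijver 2011; Datta et al. 2018), or a grid (Mari et al. 2024).

**Corollary 2.** *Fix $k$ and $t$. Consider an undirected graph with no $\mathcal S_t$ minor, positive integer edge lengths in unary, and $k$ pairs of terminals. In deterministic polynomial time one can find vertex-disjoint paths of minimum total length joining the pairs, if any exist, and count all optimal solutions.*

## Future Work

Our running times have exponents that depend on the query and on $t$, and we have not tried to reduce them. We leave open whether subsumption has a polynomial-time relative approximation for all reversible priors. A classification by directed rather than undirected minors would also be of interest.

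## Appendix: Proofs

### Networks and Signatures

A *network* is an undirected multigraph with edge weights $w_e$ and vertex weights $d_v$. Its matrix has $M_{vv}=d_v$, and $-M_{uv}$ is the total weight of the edges between $u$ and $v$. A *cover* partitions the vertices into

- single vertices, of weight $d_v$;
- single edges, of weight $-w_e^2$;
- cycles with at least two distinct edges, of weight $-2\prod w_e$.

By the permutation expansion, $\det M$ is the total weight of all covers.

Divide the vertices into a boundary $B$ and an interior $I$. A *state* $(\pi,U)$ consists of a partial matching $\pi$ on $B$ and a set $U\subseteq B\setminus V(\pi)$. The *signature* of the network is
$$\sigma(\pi,U)=Z_{M[I\cup U\cup V(\pi)]}(\pi).$$

**Lemma 1.** *Let a network be a union of edge-disjoint pieces that meet only in their boundaries, with vertex weights adding up. Let the terminals of $\pi$ be boundary vertices. Then*
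$$Z(\pi)=\sum(-2)^c\prod_i\sigma_i(\pi_i,U_i),$$
*where the sum ranges over choices of one state per piece such that:*

1. *each terminal lies in exactly one $\pi_i$ and in no $U_i$;*
2. *every other boundary vertex lies in exactly two $\pi_i$ and no $U_i$, or in exactly one $U_i$ and no $\pi_i$;*
3. *the $\pi_i$ concatenate to $\pi$ together with $c$ closed cycles.*

*Proof.* Expand the determinant in $Z(\pi)$ into covers. Cut the paths and cycles wherever they pass from one piece to another. In piece $i$, record the resulting segments in $\pi_i$, and record in $U_i$ the other boundary vertices covered by that piece. This is a bijection with the terms on the right. It preserves weights, since each cycle that was cut keeps its factor $-2$. ∎

Order the boundary and give each $v\in B$ a vector $z_v$ of two indeterminates. Put $[uv]=\det(z_u,z_v)$. For a matching $\pi$ with $\mathrm{cr}(\pi)$ crossing pairs, let
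$$\langle\pi\rangle=(-1)^{\mathrm{cr}(\pi)}\prod_{uv\in\pi,\ u<v}[uv].$$
We use two classical facts (Rumer, Teller, and Weyl 1932).

**(P)** If three matchings pair four given points in the three possible ways and agree elsewhere, their polynomials sum to zero. Consequently, the polynomials of noncrossing matchings span those of all matchings on the same set.

**(R)** The products $\prod_{u<v}[uv]^{m_{uv}}$ over noncrossing loopless multigraphs are linearly independent. Indeed, the lexicographic leading monomial records how many arcs open and close at each point, and this determines a noncrossing multigraph.

For disjoint $E,U\subseteq B$, define
$$\Theta_M(E,U)=\sum_{\pi:\,V(\pi)=E}\sigma(\pi,U)\langle\pi\rangle .$$

**Lemma 2.** *Suppose that $M[I]$ is invertible, and let $\Lambda$ be the Schur complement on $B$, viewed as a network with empty interior. Then $\Theta_M=\det M[I]\cdot\Theta_\Lambda$. In particular, $\sigma_M=\det M[I]\cdot\sigma_\Lambda$ on all states with at most one pair, and hence on all states if $|B|\le3$.*

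*Proof.* Both sides are multilinear in the vectors $z_v$, $v\in E$. It suffices to set $z_v=(1,0)$ on a set $S$ and $z_v=(0,1)$ on $T=E\setminus S$, with $|S|=|T|$. Only matchings that are bijections from $S$ to $T$ survive. Each receives the sign of its bijection, up to a common sign. The permutation expansion identifies the resulting sum with the minor of $M$ on rows $S\cup U\cup I$ and columns $T\cup U\cup I$, up to a sign depending only on $S$ and $T$. By Schur's formula, this minor is $\det M[I]$ times the corresponding minor of $\Lambda$. ∎

### Upper Bounds

**Lemma 3.** *For fixed $k$ and $\gamma$, linkage sums with $k$ pairs can be computed in polynomial time on networks of Euler genus at most $\gamma$.*

*Proof.* Embed the network (Mohar 1999). Add an edge $e_i=s_it_i$ of weight $1$ for each pair, routed over its own new handle. Call a cover of the enlarged network *good* if $e_1,\dots,e_k$ lie on $k$ distinct cycles. The good covers have total weight $(-2)^kZ(\pi)$.

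Remove a small disc from the surface. The remainder is a disc with $r=O(\gamma+k)$ bands attached, possibly twisted. A tree-cotree decomposition (Eppstein 2003) gives such a presentation in polynomial time, with all vertices in the disc and a polynomial number $K$ of band traversals by edges.

*Types.* The cycles of a cover are disjoint simple closed curves. Delete those that lie inside the disc. If an arc in the disc has both ends on the same band end, push an innermost such arc through the band. Repeat these steps as long as possible.

What remains is determined by the numbers $m_{ij}$ of arcs joining distinct band ends $i$ and $j$. We call this noncrossing multigraph the *type* $\tau$. There are at most $(K+1)^{2r^2}$ types, and from each we can reconstruct its curves as words in the bands.

A cycle contains $e_i$ exactly when it crosses the meridian of handle $i$ an odd number of times. This parity is a homotopy invariant. Hence the type determines whether a cover is good.

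*A computable sum.* Assign a matrix $g_j\in SL_2$ to each band. Give each directed edge the product of the matrices $g_j^{\pm1}$ that it traverses. Let $Q(g)$ be the sum over covers in which each cycle's factor $-2$ is replaced by minus the trace of the product around it.

This sum is the quaternion determinant of the self-dual matrix with diagonal blocks $d_vI$ and off-diagonal blocks given by the edge matrices times $-w_e$. It is therefore a Pfaffian of order $2|V|$ (Dyson 1970; Kenyon 2011) and can be evaluated in polynomial time. Grouping covers by type gives
$$Q(g)=\sum_\tau c_\tau T_\tau(g),$$
where $T_\tau$ is the product of the traces along the curves of $\tau$. The covers of type $\tau$ have total original weight $c_\tau T_\tau(I,\dots,I)$. It remains to find the $c_\tau$.

*Independence.* Write inverses as adjugates. Then $T_\tau$ is a homogeneous polynomial whose degree is the number of band traversals of $\tau$. Suppose a nontrivial combination of the $T_\tau$ vanishes on $SL_2^r$. Substitute $g_j=h_j\,\mathrm{diag}(x,x^{-1})\,h_j'$ with $h_j,h_j'\in SL_2$, and take the highest power of $x$. This shows that the part of highest degree vanishes on all tuples of rank-one matrices.

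A rank-one matrix has the form $y\mapsto z\det(z',y)$, and its adjugate is $y\mapsto-z'\det(z,y)$. Attach $z$ and $z'$ to the two ends of the band. Then $T_\tau$ becomes $\pm\prod[ij]^{m_{ij}}$, which contradicts (R).

*Extraction.* A dense subset of $SL_2$ is parametrized by products of an upper, a lower, and an upper unitriangular matrix. Under this parametrization, $Q$ and the $T_\tau$ are polynomials of degree $O(K)$ in the constant number $3r$ of variables. Interpolate them on an integer grid and solve the linear system for the $c_\tau$. ∎

In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the graph induced on it, with each of its adhesion sets made into a clique. We use the following result.

**Structure theorem** (Thilikos and Wiederrecht 2024). *For every $t$ there are constants $\alpha,\gamma$ such that every graph with no $\mathcal S_t$ minor has a tree decomposition, computable in polynomial time, in which each torso has Euler genus at most $\gamma$ after deletion of at most $\alpha$ vertices.*

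The deleted vertices are called *apices*.

**Lemma 4.** *After increasing $\alpha$, we may also require that each adhesion set of a bag contains at most three vertices that are not apices of that bag.*

*Proof.* Let $H$ be the embedded part of a torso. While $H$ has a noncontractible triangle, make its vertices apices, cut the surface along it, and cap the holes with discs. Each step decreases the sum of $2g-1$ over the surface components of Euler genus $g>0$. There are thus at most $2\gamma$ steps.

Next split $H$ along clique separators into a tree of *atoms*, which are induced subgraphs without clique separators (Tarjan 1985). We claim that an atom containing a $K_4$ equals that $K_4$. Each of the four triangles bounds a disc. Either one of these discs contains the fourth vertex, or the four discs form a sphere. In both cases, every region of the complement of the $K_4$ is bounded by one triangle. Any further vertex of the atom would therefore be cut off by a clique.

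Replace the bag by one bag per atom, and add the apices to each. An old adhesion set is a clique, so it fits into one of the new bags. In a bag whose atom is $K_4$, make those four vertices apices too. Every torso minus its apices is now $K_4$-free, which proves the lemma. ∎

**Proof of Theorem 4.** The sum $Z_{M+xI}(\pi)$ is a polynomial in $x$ of degree at most $|V|$. By interpolation from large values of $x$, we may assume that $M$ is positive definite.

Take the decomposition of Lemma 4, add the terminals to every bag, and choose a root. Let $S_b$ be the adhesion set between bag $b$ and its parent. At the root, let it be the set of terminals. Enlarge the apex set $A$ of $b$ to include $S_b$; its size stays bounded.

Assign each edge and each vertex weight to the highest bag containing it. Let $G_b$ be the network assigned to the subtree at $b$, with boundary $S_b$. We compute the signatures of the $G_b$ from the leaves up. The signature at the root contains the answer.

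Split $G_b$ into a *core* and *attachments*. The core consists of the edges and vertex weights assigned to $b$ that do not involve $A$. The attachments are the networks of the children, the individual edges assigned to $b$ that meet $A$, and the individual vertex weights assigned to $b$ in $A$. All attachment signatures are known. The boundary of each attachment has at most three vertices outside $A$, and they form a clique in the torso.

Apply Lemma 1 to compute one entry of the signature of $G_b$. Call an attachment *busy* if its state involves a vertex of $A$. Each term has at most $2|A|$ busy attachments, so we can enumerate them and their states in polynomial time.

Delete $A$ from every other attachment, leaving it with at most three boundary vertices. Its interior matrix is empty or a principal submatrix of $M$, and so is invertible. By Lemma 2, we can replace the attachment by its Schur complement and a known scalar factor.

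These complements and the core together form a network on the torso minus $A$, which has bounded genus. By Lemma 1, we need only the signature of this network on the non-apex boundary vertices of the busy attachments. There are boundedly many such vertices, so Lemma 3 applies.

Every stored number is a linkage sum of a subnetwork of the input and has polynomial length. The whole computation therefore takes polynomial time. ∎

**Proof of the upper bounds in Theorems 2 and 3.** Fix an assignment of $k$ classes to the query variables. Let $F$ be the union of their paths to $\rho$. Mark these classes, the root, and the branch vertices of $F$. At most $2k+1$ vertices are marked.

Enumerate the marked vertices and the tree that $F$ induces on them. For each edge of that tree, also enumerate the first and last arcs of the corresponding path. There are polynomially many choices, and each determines the truth of the query. By Theorem 1, the weight of a choice is a product of arc weights and a linkage sum in $L$ with the marked vertices deleted. This sum has $O(k)$ pairs. A path with only one vertex is handled by deleting that vertex.

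To compute the sum, process the strong components in topological order. Determinants factor over the components, and a path meets each component in at most one segment. Record, for each path, the next vertex that it will visit or the fact that it has finished. There are polynomially many such records.

At a component, each path currently in it chooses its last vertex there and, unless it finishes, an outgoing arc. The transition weight is the product of these arc weights and a linkage sum within the component.

For a reversible prior, rescale the rows by $\mu$ at the outset. Each component then has a symmetric matrix, and Theorem 4 applies. For components of bounded treewidth, use the directed form of Lemma 1, with ordered pairs and a factor $-1$ per directed cycle. Its proof is the same, and it gives a dynamic program with tables of constant size. ∎

### Lower Bounds

For distinct $a,b,\rho$, define
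$$Y(M)=\sum_{P:\ a\to\rho,\ b\in P}w(P)\det(M\setminus V(P)).$$
By Theorem 1, $P(\mathtt{sub}(a,b))=Y(L)/\det(L\setminus\{\rho\})$. We first show that we may use arbitrary signed matrices.

**Lemma 5.** *Computing $Y(M)$ for a rational matrix with graph $H$ reduces to computing $P(\mathtt{sub}(a,b))$ for priors whose underlying graph is a subgraph of $H$. If $M$ is symmetric, these priors can be taken to have symmetric weights away from $\rho$.*

*Proof.* We may assume that $H$ is connected, since components not containing $\rho$ contribute only determinants. Let $K$ be the identity plus the unweighted Laplacian of $H$. The value $Y(M+xK)$ is a polynomial in $x$ of degree at most $|V|$. It therefore suffices to evaluate it for $|V|+1$ integers $x>\sum_{u,v}|M_{uv}|$.

For such $x$, the matrix $M'=M+xK$ has positive row sums and negative entries on all edges of $H$. Solve $(M'h)_v=0$ for $v\ne\rho$, with $h_\rho=1$. Each $h_v$ is the probability that a killed random walk from $v$ reaches $\rho$, so it is positive.

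Outside row $\rho$, the matrix $L=\mathrm{diag}(h)M'\mathrm{diag}(h)$ is the Laplacian of a prior. It is symmetric if $M$ is. Row $\rho$ does not affect $Y$, and
$$Y(L)=Y(M')\,\frac{\prod_v h_v^2}{h_ah_\rho}.$$
This recovers $Y(M')$ from the subsumption probability. ∎

**Lemma 6.** *Computing $Y(M)$ is #P-hard for symmetric integer matrices whose graph is a minor of some shallow vortex grid.*

*Proof.* We reduce from counting all matchings of a bipartite graph (Valiant 1979).

*Step 1: removing crossings.* Each of the following operations adds one vertex of weight $1$. Eliminating that vertex by a Schur complement restores the previous matrix.

- Replace an edge $xy$ of weight $w$ by a path $xzy$ with weights $w,1$. Add $w^2$ to $d_x$ and $1$ to $d_y$.
- Let edges $x_1x_3$ and $x_2x_4$ have weights $c_1$ and $c_2$, and put $c_3=c_4=1$. Replace them by a *wheel*. Its hub is joined to $x_i$ with weight $c_i$, and its rim edges $x_ix_{i+1}$ have weights $-c_ic_{i+1}$, with indices modulo $4$. Add $c_i^2$ to $d_{x_i}$.

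Given a network drawn in a disc, subdivide its edges to isolate the crossings and then insert wheels. The result is a plane network of polynomial size. Its new vertices have a principal submatrix of determinant $1$, and eliminating them restores the original matrix.

Let the *cross* $X$ have boundary $x_1,\dots,x_4$, zero vertex weights, and edges $x_1x_3$ and $x_2x_4$ of weight $1$. Let $W$ be its wheel. By Lemma 2, their signatures agree on states with at most one pair. On the matchings $(12|34)$, $(13|24)$, $(14|23)$, the cross has values $0,1,0$ and the wheel has values $-1,0,-1$. Thus
$$\sigma_X=\sigma_W+N,\tag{1}$$
where $N$ is $1$ on each of the three perfect matchings and $0$ on every other state.

*Step 2: the construction.* Number the edges of the bipartite graph $1,\dots,m$. Define a symmetric matrix $A$ on vertices $u_1,v_1,\dots,u_m,v_m$. Put $A_{u_iu_j}=1$ if edges $i,j$ have the same left endpoint, and $A_{v_iv_j}=1$ if they have the same right endpoint. All other entries are zero. Then
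$$\det A[\{u_i,v_i:i\in S\}]=\begin{cases}1&\text{if $S$ is a matching,}\\0&\text{otherwise.}\end{cases}\tag{2}$$

Place the following vertices, all of weight zero, in order around a disc:
$$\rho,\ a,\quad x_0^1,\dots,x_0^4,\quad\dots,\quad x_{2m}^1,\dots,x_{2m}^4,\quad q,\ q'.$$
Call $x_j^1,\dots,x_j^4$ *group $j$*. For $1\le i\le m$, abbreviate
$$\alpha_i=x_{2i-2}^3,\qquad \beta_i=x_{2i-1}^2,\qquad \gamma_i=x_{2i-1}^3,\qquad \delta_i=x_{2i}^2.$$
Let $R$ consist of the network of $A$ and these edges:

- *outer wires* $ax_0^1$, $x_{j-1}^4x_j^1$ for $1\le j\le2m$, and $x_{2m}^4q$, of weight $1$;
- *inner wires* $\rho x_0^2$, $x_{j-1}^3x_j^2$ for $1\le j\le2m$, and $x_{2m}^3q'$, of weight $1$;
- $\alpha_iu_i$, $\beta_iv_i$, and $\gamma_iu_i$ of weight $1$, and $\delta_iv_i$ of weight $-1$.

In particular, $\alpha_i\beta_i$ and $\gamma_i\delta_i$ are inner wires.

Add to every group the *negative chords* $x_j^1x_j^3$ and $x_j^2x_j^4$, of weight $-1$. Draw the result in the disc and apply Step 1 to obtain a plane network $D$. Attach a cross to every group outside the disc. Finally, join a new vertex $b$ to $q$ and $q'$ with weight $1$. Let $M$ be the resulting matrix.

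Its graph is drawn in a disc, apart from crosses on disjoint groups of four consecutive boundary vertices. A graph drawn in a disc is a minor of a sufficiently fine cylindrical grid, with its boundary vertices represented on the outer cycle in the same order. We can place each group at one of the crosses of the grid. Hence the graph of $M$ is a minor of some $\mathcal S_t$.

We will show that $Y(M)$ is $2^{2m+1}$ times the number of matchings.

*Step 3: expansion.* We have
$$Y(M)=Z(aq|q'\rho)+Z(aq'|q\rho),$$
where both sums are taken with $b$ deleted. Apply Lemma 1 to $D$ and the crosses, and substitute (1). This gives $Y(M)=\sum_JY_J$, where the groups in $J$ receive $N$ and the other groups receive wheels.

The union $D_J$ of $D$ and those wheels is a plane network in a disc. Its boundary $E_J$ consists of $\rho,a,q,q'$ and the groups in $J$. Hence
$$Y_J=\sum_{\pi\text{ noncrossing on }E_J}Z_{D_J}(\pi)\,y_J(\pi).$$
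Here $y_J(\pi)$ is a sum over all choices of a perfect matching on each group in $J$. A choice contributes $(-2)^c$ if its concatenation with $\pi$ has $c$ closed cycles and joins $a$ to $q$ or $q'$. Otherwise it contributes zero.

By (P) and (R), there is a unique linear functional $\Phi_J$ on the span of the matching polynomials on $E_J$ with $\Phi_J\langle\pi\rangle=y_J(\pi)$ for noncrossing $\pi$.

Eliminate from $D_J$ all vertices added by Step 1, including the hubs of the outer wheels. For $j\notin J$, the edges restored by the wheel cancel the negative chords. We are left with the network $R_J$, consisting of $R$ and the negative chords of the groups in $J$. Lemma 2 gives
$$Y_J=\sum_{\pi:\,V(\pi)=E_J}Z_{R_J}(\pi)\,\Phi_J\langle\pi\rangle.\tag{3}$$

*Step 4: two rules.* The following hold for all matchings $\pi$, crossing or not.

(i) If $\pi$ pairs two vertices of the same group, then $\Phi_J\langle\pi\rangle=0$.

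(ii) Suppose that $j-1,j\in J$ and that $\pi$ contains both $x_{j-1}^4x_j^1$ and $x_{j-1}^3x_j^2$. Delete these pairs and merge the remaining four vertices of the two groups into one group. Then $\Phi_J\langle\pi\rangle$ is twice the corresponding value for the shorter row of groups.

For (i), suppose first that the two vertices are consecutive. Expand the rest of $\pi$ in noncrossing matchings, which stay noncrossing when the pair is reinserted. Each of the three matchings on the group then joins its other two vertices, and exactly one also closes a cycle. The total factor is $1+1-2=0$.

If the two vertices are not consecutive, apply (P) to them, a vertex between them, and that vertex's partner. This produces two matchings, each with a pair of smaller distance within the group. Induction proves (i).

For (ii), we may likewise assume that $\pi$ is noncrossing. Consider the nine choices of matchings on the two groups. In four of them, both groups connect their left vertices to their right vertices. These give each of $(13|24)$ and $(14|23)$ twice. The other five give $(12|34)$ with total coefficient $4-2=2$. So two copies of $N$ compose to $2N$.

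*Step 5: evaluation.* Expand (3) into path systems in $R_J$. A negative chord joins two terminals of one group, so by (i) we can discard all systems that use one.

Suppose that some group is not in $J$, and let $j$ be the first. The terminal $x_{j-1}^4$, or $a$ if $j=0$, must then use its outer wire to $x_j^1$. That vertex is not a terminal and has no other neighbor. Hence $Y_J=0$.

Now let $J$ contain every group. All outer wires are forced, as are the first and last inner wires. For each $i$, a path system uses both, one, or neither of the wires $\alpha_i\beta_i$ and $\gamma_i\delta_i$.

Suppose that it uses exactly one for some $i$, and take the least such $i$. Exchange the edge sets
$$\{\alpha_iu_i,\ \beta_iv_i,\ \gamma_i\delta_i\}\quad\longleftrightarrow\quad\{\alpha_i\beta_i,\ \gamma_iu_i,\ \delta_iv_i\}.$$
This is an involution that reverses the sign of the path weight and preserves the determinant factor. It also preserves the value of $\Phi_J$. Indeed, applying (ii) at the wire that is used gives the same matching on the shorter row in both cases. All these systems therefore cancel.

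If neither wire is used for $i$, the system contains the paths $\alpha_iu_i\gamma_i$ and $\beta_iv_i\delta_i$, whose weights multiply to $-1$. By (P), the pairs $(\alpha_i\gamma_i|\beta_i\delta_i)$ can be replaced by
$$-(\alpha_i\beta_i|\gamma_i\delta_i)-(\alpha_i\delta_i|\beta_i\gamma_i).$$
The second term vanishes by (i), because $\beta_i$ and $\gamma_i$ belong to one group. The two minus signs cancel. This case thus contributes exactly as if both wires were used, except that $u_i$ and $v_i$ are removed from the determinant.

Finally, consider the matching formed by all the wires. Applying (ii) $2m$ times leaves one group, and two of its three matchings join $a$ to $q$ or $q'$. Its value is therefore $2^{2m+1}$. We conclude that
$$Y(M)=2^{2m+1}\sum_{S\subseteq\{1,\dots,m\}}\det A[\{u_i,v_i:i\in S\}].$$
By (2), the sum counts matchings. ∎

**Lemma 7.** *Computing $Y(M)$ is #P-hard for rational matrices with a planar graph.*

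*Proof.* Let $G=(V,E)$ be a connected plane graph with vertices $s,t$ on its outer face. Keep each edge $e$ independently with probability $p_e$. Computing the probability that $s$ and $t$ remain connected is #P-hard (Provan 1986).

Form a digraph on the *corners* of $G$, the angles between consecutive edges at a vertex. From a corner whose next edge is $e$, draw two arcs. One runs *along* $e$ to the next corner of the same face. The other runs *across* $e$ to the next corner at the same vertex. The four arcs belonging to $e$ form a quadrilateral around it, so the digraph is planar.

Give one arc along $e$ weight $-p_e$ and one arc across $e$ weight $1-p_e$. Give the other two weight $1$. Let the matrix be minus the weighted adjacency matrix, with any loops on the diagonal. Its determinant is the sum over directed cycle covers, with a factor $-1$ per cycle.

For each $e$, a cycle cover uses either both arcs along $e$ or both arcs across it. Cycle covers therefore correspond to edge sets $F\subseteq E$, and the cycles are the boundary walks of the components of $(V,F)$. If there are $\kappa$ components, Euler's formula gives $2\kappa+|F|-|V|$ cycles. The cover consequently has signed weight $(-1)^{|V|}P(F)$.

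An outer corner at $s$ and an outer corner at $t$ lie on the same cycle exactly when $F$ connects $s$ to $t$. Let $b$ be the corner at $t$. Split the corner at $s$ into $a$, which keeps its outgoing arcs, and $\rho$, which keeps its incoming arcs. This preserves planarity, because the two outgoing arcs are consecutive. It turns one cycle into a path and removes one factor $-1$. Hence $Y(M)$ is $(-1)^{|V|+1}$ times the connection probability. ∎

**Proof of the lower bounds in Theorems 2 and 3.** If $\mathcal G$ contains every $\mathcal S_t$, it contains the graphs of Lemma 6. If $\mathcal G$ has unbounded treewidth, it contains every planar graph (Robertson and Seymour 1986), and so contains the graphs of Lemma 7. In both cases, apply Lemma 5. ∎

### The Corollaries

**Proof of Corollary 1.** The upper bound follows from Theorem 2. For hardness, take the symmetric instances produced by Lemmas 5 and 6 and scale their conductances to integers. Then $Y(L)$ is an integer polynomial in the conductances, and its value has polynomially many bits. It suffices to compute it modulo polynomially many small primes.

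For a prime $\ell$, replace each conductance by the congruent integer in $\{1,\dots,\ell\}$. Represent that integer by as many parallel paths of length two. The graph is now simple and unweighted. By Lemmas 1 and 2, subdivision halves all conductances and leaves the probability unchanged. Multiplying the probability by the weighted spanning-tree count for the reduced conductances gives $Y(L)$ modulo $\ell$. The Chinese remainder theorem completes the reduction. ∎

**Proof of Corollary 2.** Give every vertex weight $1$, and give an edge of length $\ell$ weight $x^\ell$. Every determinant in $Z_M(\pi)$ then has constant term $1$. If a solution exists, the lowest term of $Z_M(\pi)$ is $cx^d$, where $d$ is the minimum total length and $c$ is the number of optimal solutions. Otherwise $Z_M(\pi)=0$.

The degree is polynomial in the input size, so Theorem 4 and interpolation give all coefficients. To find a solution, delete edges one at a time whenever doing so leaves the optimum unchanged. ∎

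## References

Amarilli, A.; Bourhis, P.; and Senellart, P. 2016. Tractable lineages on treelike instances: Limits and extensions. In *Proceedings of PODS*.

Bansal, M.; Burkett, D.; de Melo, G.; and Klein, D. 2014. Structured learning for taxonomy induction with belief propagation. In *Proceedings of ACL*.

Björklund, A., and Husfeldt, T. 2019. Shortest two disjoint paths in polynomial time. *SIAM J. Comput.* 48.

Colin de Verdière, É., and Schrijver, A. 2011. Shortest vertex-disjoint two-face paths in planar graphs. *ACM Trans. Algorithms* 7.

Curticapean, R., and Xia, M. 2022. Parameterizing the permanent: Hardness for fixed excluded minors. In *Proceedings of SOSA*.

Dalvi, N., and Suciu, D. 2012. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM* 59.

Datta, S.; Iyer, S.; Kulkarni, R.; and Mukherjee, A. 2018. Shortest k-disjoint paths via determinants. In *Proceedings of FSTTCS*.

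Dyson, F. J. 1970. Correlations between eigenvalues of a random matrix. *Comm. Math. Phys.* 19.

Eppstein, D. 2003. Dynamic generators of topologically embedded graphs. In *Proceedings of SODA*.

Fock, V., and Goncharov, A. 2006. Moduli spaces of local systems and higher Teichmüller theory. *Publ. Math. IHÉS* 103.

Fortune, S.; Hopcroft, J.; and Wyllie, J. 1980. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* 10.

Gillenwater, J. 2014. *Approximate Inference for Determinantal Point Processes*. Ph.D. thesis, University of Pennsylvania.

Kenyon, R. 2011. Spanning forests and the vector bundle Laplacian. *Ann. Probab.* 39.

Kenyon, R., and Wilson, D. B. 2011. Boundary partitions in trees and dimers. *Trans. Amer. Math. Soc.* 363.

Kenyon, R., and Wilson, D. B. 2015. Spanning trees of graphs on surfaces and the intensity of loop-erased random walk on planar graphs. *J. Amer. Math. Soc.* 28.

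Koo, T.; Globerson, A.; Carreras, X.; and Collins, M. 2007. Structured prediction models via the matrix-tree theorem. In *Proceedings of EMNLP-CoNLL*.

Mari, M.; Mukherjee, A.; Pilipczuk, M.; and Sankowski, P. 2024. Shortest disjoint paths on a grid. In *Proceedings of SODA*.

Mohar, B. 1999. A linear time algorithm for embedding graphs in an arbitrary surface. *SIAM J. Discrete Math.* 12.

Niepert, M., and Domingos, P. 2014. Tractable probabilistic knowledge bases: Wikipedia and beyond. In *AAAI Workshop on Statistical Relational AI*.

Pemantle, R. 1991. Choosing a spanning tree for the integer lattice uniformly. *Ann. Probab.* 19.

Provan, J. S. 1986. The complexity of reliability computations in planar and acyclic graphs. *SIAM J. Comput.* 15.

Robertson, N., and Seymour, P. D. 1986. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* 41.

Rumer, G.; Teller, E.; and Weyl, H. 1932. Eine für die Valenztheorie geeignete Basis der binären Vektorinvarianten. *Nachr. Ges. Wiss. Göttingen*.

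Tarjan, R. E. 1985. Decomposition by clique separators. *Discrete Math.* 55.

Thilikos, D. M., and Wiederrecht, S. 2024. Killing a vortex. *J. ACM* 71.

Tutte, W. T. 1948. The dissection of equilateral triangles into equilateral triangles. *Proc. Cambridge Philos. Soc.* 44.

Valiant, L. G. 1979. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8.
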